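# A SUBQUADRATIC PARALLEL MINIMUM COST FLOW ALGORITHM

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

We give a randomized parallel algorithm for the capacitated minimum cost flow problem with integer data of unrestricted length. On a network with n nodes that is described by S bits, it runs in $n^{11/6}(\log S)^{O(1)}$ expected time with $S^{O(1)}$ processors. The number m of arcs and the lengths of the numbers affect the time only through log S. Up to such factors, the best previous bounds of this kind were m and $n^2$, so the new bound is an improvement for dense networks. Orlin conjectured in 1989 that randomization reduces the time to nearly linear in n. We lower the exponent from 2 to 11/6, but we do not prove the conjecture. The algorithm is not strongly polynomial in the strict sense, since it truncates numbers and its processor count depends on their length.

## 1. Introduction

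We ask how fast the minimum cost flow problem can be solved with polynomially many processors. If all data are polynomially bounded, polylogarithmic randomized time suffices (Karp, Upfal and Wigderson [1986], Mulmuley, Vazirani and Vazirani [1987]). If the numbers are long, even the maximum flow problem is P-complete (Goldschlager, Shaw and Staples [1982]). Mulmuley [1999] proved that in a model without bit operations the time must grow as a power of n.

Figure 1 lists the principal upper bounds for networks with n nodes and m arcs, of which m' are capacitated. Costs are bounded in absolute value by C, and capacities and supplies by U. The notation $\tilde O$ suppresses powers of log S, where S is the length of the input.

**Bounds that grow with the length of the numbers**

| Due to | Year | Parallel Time |
|---|---|---|
| Orlin and Stein | 1993 | $(\log nCU)^{O(1)}$ |
| Lee and Sidford | 2014 | $\sqrt n\,(\log nCU)^{O(1)}$ |
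| van den Brand, Gholizadeh, Jiang and de Vos | 2025 | $\tilde O(\sqrt n\log CU)$ |

**Bounds that do not**

| Due to | Year | Parallel Time |
|---|---|---|
| Galil and Tardos (implicit) | 1988 | $\tilde O(n^2)$ |
| Orlin | 1989 | $\tilde O(n+m')$ |
| This paper | 2027 | $\tilde O(n^{11/6})$ |

FIGURE 1. PARALLEL ALGORITHMS FOR THE MINIMUM COST FLOW PROBLEM

The two earlier bounds in the second group count shortest path computations, each of which takes polylogarithmic parallel time. Orlin [1989] needs O(log n) of them for each node, and he converts each capacitated arc into a node. In Section 8 of that paper he conjectured that a randomized algorithm can solve the fully capacitated problem in time n times a polylogarithm of n. We know of no published improvement on $\tilde O(\min(m,n^2))$ for unrestricted data. Karczmarz and Pilarski [2026], for example, still use Orlin's bound when they need a minimum cost flow algorithm of small depth.

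We prove the bound $\tilde O(n^{11/6})$ for integer data, with randomization and a large polynomial number of processors. Parallel arcs are allowed, so the bound also covers piecewise linear convex costs with any number of explicitly listed pieces.

The algorithm rests on three observations.

1. Capacity scaling need not stop at the scale of every arc. If we guess which bound each small arc attains, we can jump to the first scale at which the guess is wrong. An online learning algorithm makes the guesses.
2. If all wrong guesses at a scale concern arcs of nearly zero reduced cost, then an *uncapacitated* problem supplies the node potentials needed to correct them. Edmonds-Karp scaling solves this problem in time nearly proportional to the number of imbalanced clusters of nodes.
3. The clusters usually merge soon afterwards, which pays for that time. The exceptions reveal arcs that are near one bound in every nearly optimum flow. These arcs follow a pattern that can be learned with few mistakes, so we can afford a slower method for them.

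Several ingredients are borrowed. The proximity arguments descend from Tardos [1985] and Orlin [1989], and we use ε-optimality as in Goldberg and Tarjan [1990]. The cost perturbation is the isolation technique of Mulmuley, Vazirani and Vazirani [1987]. Our random spanning trees are in the spirit of Clarkson [1995] and Karger, Klein and Tarjan [1995]. The predictor combines the perceptron (Novikoff [1962]) with matrix multiplicative weights (Tsuda, Rätsch and Warmuth [2005]), which Hazan, Kale and Shalev-Shwartz [2012] used to learn orderings.

Section 2 describes the model of computation. Sections 3 and 4 give notation and optimality conditions, and Section 5 develops three subroutines. Section 6 solves a problem with perturbed costs by a procedure called a pass. Section 7 assembles passes into the algorithm, and Section 8 lists open questions.

## 2. On Parallel Algorithms

A *step* is a randomized computation on $S^{O(1)}$ bits that takes $(\log S)^{O(1)}$ time with $S^{O(1)}$ processors, where bit operations are counted. Polynomially many steps executed side by side form one step. We use three known facts.

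**Fact 1** (see Karp and Ramachandran [1990]). Each of the following takes one step for numbers of length $S^{O(1)}$: arithmetic, sorting, iterated matrix multiplication, connected components, minimum spanning forests, traversal and summation in trees, and all-pairs shortest paths with detection of negative cycles.

**Fact 2** (Karp, Upfal and Wigderson [1986], Mulmuley, Vazirani and Vazirani [1987]). A minimum cost flow problem with integer data of magnitude $S^{O(1)}$ can be solved in one step.

Fact 1 lets us check the answer and find optimum potentials. By running copies side by side we make the failure probability exponentially small.

**Fact 3** (Edmonds and Karp [1972], Orlin [1989, Section 5]). Consider a strongly connected uncapacitated network with arbitrary costs and no negative cycle. Suppose that the supplies are integers of magnitude at most $2^B$, and that r of them are nonzero. Then an optimum flow and optimum potentials can be found in $O((r+1)(B+1))$ steps.

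This is the RHS-scaling algorithm. Only the r nodes with nonzero supply are ever imbalanced, so each scaling phase has at most r augmentations.

## 3. Notations and Definitions

Let G = (N, A) be a directed network with integer costs c, finite integer capacities u, and integer supplies b that sum to zero. The problem is

$$\text{Minimize}\quad \sum_{e\in A}c_ex_e \tag{1a}$$

subject to

$$\sum_{e\text{ leaving }i}x_e-\sum_{e\text{ entering }i}x_e=b(i)\quad\text{for all } i\in N, \tag{1b}$$

$$0\le x_e\le u_e\quad\text{for all } e\in A. \tag{1c}$$

Let M be the least power of 2 that is at least $(10S)^{10}$. It exceeds all of the small polynomials in n and m that occur below. We make three assumptions.

**Assumption 1.** There are no loops or zero capacities, and n ≥ 3.

**Assumption 2.** (Feasibility) There are arcs in both directions between node 1 and every other node, each of capacity at least $1+\sum_i|b(i)|$.

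**Assumption 3.** (Nondegeneracy) The supplies are multiples of 1/M, and no proper nonempty subset of N has an integer total supply.

The first assumption is harmless. For the second, add artificial arcs whose cost exceeds n times the largest absolute cost. They carry flow in an optimum solution only if the original problem is infeasible. From now on m and C include these arcs.

For the third, add 1/M to b(i) for every i ≠ 1 and subtract (n − 1)/M from b(1). Call an arc *interior* if its flow is strictly between its bounds. Assumption 3 implies that the interior arcs of any feasible flow connect N. We will find an optimum flow whose interior arcs form a tree. Restoring the supplies changes each tree flow by less than n/M and makes it an integer. Hence rounding to the nearest integers solves the original problem.

A *pseudo-flow* satisfies the bounds (1c), and a *flow* also satisfies (1b). The *excess* of a node is the right side of (1b) minus the left side. The *imbalance* is the sum of the absolute excesses.

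An arc e = (i, j) has two *directions*. The direction from i to j has cost $c_e$ and residual capacity $u_e-x_e$. The direction from j to i has cost $-c_e$ and residual capacity $x_e$. A direction is *residual* if its residual capacity is positive. A cycle of directions is *proper* if it does not use both directions of one arc.

For a potential p, the reduced cost is $c^p_e=c_e-p(i)+p(j)$, and similarly for directions. A pseudo-flow is *ε-optimal* with respect to p if every residual direction has reduced cost at least −ε. The *spread* of a function on a set of nodes is its maximum minus its minimum. We use the same terms in networks with other lower and upper bounds.

We often decompose the difference x − y between a flow x and a pseudo-flow y. It is a sum of paths, whose total value is at most the imbalance of y, and at most m proper cycles. All of them use directions that are residual for y and whose reversals are residual for x.

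Fix an optimum flow $x^*$ and an optimum potential $\pi^*$. The *slack* of e is $|c^{\pi^*}_e|$.

## 4. Optimality Conditions

Our first lemma applies to any network with at most n nodes. In part (b) the network has at most m arcs.

**Lemma 1.** *Let x be a flow that is ξ-optimal with respect to π. Let y be an ε-optimal pseudo-flow with imbalance at most ρ, and put ζ = n(ε + ξ). Call a direction large if its residual capacity for y exceeds ρ.*

*(a) Every large direction a has $c^\pi(a)\ge-\zeta$.*

*(b) Give each direction a the length c(a) + ε. Let F(y) be the set of arcs that lie on a cycle of large directions of length at most ζ. Then $|c^\pi_e|\le n\zeta$ for $e\in F(y)$, and $|x_e-y_e|\le(m+1)\rho$ for $e\notin F(y)$.*

**Proof.** (a) This is clear if a is residual for x. Otherwise x − y sends more than ρ along a, so a lies on a cycle of the decomposition. That cycle has cost at least −nε, and each of its directions has $c^\pi\le\xi$. The bound follows.

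(b) A cycle as in the statement has cost at most ζ, and each of its directions has $c^\pi\ge-\zeta$. This gives the first claim. If $|x_e-y_e|>(m+1)\rho$, then some cycle of the decomposition through e has value greater than ρ. Its directions are large and its cost is at most nξ. Thus $e\in F(y)$. ■

The lengths in (b) admit no negative residual cycle, so F(y) can be computed in one step.

**Lemma 2.** *If a flow of G is ε-optimal with respect to p, then the spread of $p-\pi^*$ on N is at most $n^2\varepsilon$.*

**Proof.** Apply Lemma 1(a) with this flow as x, with $y=x^*$, and with ρ = 0. Every interior arc of $x^*$ has $|c^p_e|\le n\varepsilon$ and $c^{\pi^*}_e=0$. These arcs connect N. ■

A *tolerance* is a power of 2 between 1/M and 2C. For a tolerance ε, put η = ε/M and define the perturbed costs

$$\tilde c_e=\varepsilon\lfloor c_e/\varepsilon\rfloor+j_e\eta ,$$

where the $j_e$ are independent and uniform in {0, …, M − 1}. Each $\tilde c_e$ is a multiple of η and is within ε of $c_e$.

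**Lemma 3.** *With probability at least 1 − 2m/M, the costs $\tilde c$ have a unique optimum flow $\tilde x$. In that case the following hold for the costs $\tilde c$.*

*(a) Every proper residual cycle of $\tilde x$ has cost at least η. The interior arcs of $\tilde x$ form a spanning tree. There is an optimum potential $\tilde\pi$ whose values are multiples of η, and all arcs outside the tree have nonzero reduced cost.*

*(b) If a pseudo-flow y is (η/M)-optimal and has imbalance at most ρ, then $\|y-\tilde x\|_\infty\le\rho$. This remains true if some arcs are fixed at their flows in $\tilde x$, and the bounds of the others are tightened without excluding $\tilde x$.*

**Proof.** If the optimum is not unique, then some bound of some arc e is attained by one optimum flow and not by another. Fix e, the bound, and the other costs. If an optimum flow has $x_e=0$ for one value of $\tilde c_e$, then all optimum flows do for every larger value. The upper bound is symmetric. So the event occurs for at most one value of $j_e$, which gives the probability bound.

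Uniqueness makes the cost of every proper residual cycle a positive multiple of η. The rest of (a) follows from this and Assumption 3.

For (b), a cycle in the decomposition of $\tilde x-y$ would have cost greater than −η, while its reversal has cost at least η. Hence the decomposition has only paths. ■

## 5. Scaling, Sampling and Prediction

### 5.1. A Scaling Subroutine

The procedure REFINE(p, R, ρ) operates on a network with at most n nodes, at most m arcs and finite bounds. Shift the lower bounds to zero, and suppose that all capacities and supplies then have magnitude at most $2^B\rho$. The supplies need not sum to zero.

**Lemma 4.** *REFINE takes $\tilde O(B+1)$ steps and returns an $(R/M^6)$-optimal pseudo-flow y. If some pseudo-flow with imbalance at most ρ is R-optimal with respect to p, then the imbalance of y is at most 2ρ.*

**Proof.** Put β = ρ/M and D = 4nR. Round the capacities and supplies down to multiples of β. Clip each cost $c^p_e$ to [−3D, 3D] and round it to a multiple of $R/M^6$. Add a node 0 that balances the supplies. Join it to every node, in both directions, by uncapacitated *root arcs* of cost D.

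Solve this problem by introducing the bits of the capacities and supplies one at a time. After a phase, double its optimum flow and saturate the arcs of negative reduced cost. This gives a 0-optimal pseudo-flow for the next phase with imbalance O(m) units. Some optimum flow is within O(m) units of it on every arc. Each phase is therefore an instance of Fact 2.

Let z and q be the final flow and potential, with q(0) = 0. The root arcs force |q(i)| ≤ D. Let $y_e$ be the true capacity of e if its final reduced cost is negative, and let $y_e=z_e$ otherwise. Clipping did not change the sign of any final reduced cost. So y is $(R/M^6)$-optimal with respect to p + q. Its imbalance is at most the total flow of z on root arcs plus (n + 2m)β.

Now take the pseudo-flow of the hypothesis, truncate it to the rounded capacities, and complete it to a flow x' using root arcs. These carry at most ρ + (n + 2m)β. Every residual direction of an original arc has rounded cost at least −2R.

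The cycles of z − x' have nonpositive cost. A cycle that increases the flow on two root arcs would have cost at least 2D − 2nR > 0. Hence z has no more flow on root arcs than x' has. The imbalance of y is at most ρ + 2(n + 2m)β ≤ 2ρ. ■

We say that REFINE *succeeds* if the imbalance of y is at most 2ρ.

### 5.2. Random Spanning Forests

For a set F of at most m arcs in a multigraph, let r(F) be the size of a spanning forest of F, ignoring orientations. The *random forest* of F is obtained by scanning F in random order and keeping each arc that closes no cycle. Let $F_t$ contain each arc of F independently with probability t, and define

$$\Psi(F)=\int_0^1\frac{\mathbb E\,r(F_t)}{t}\,dt .$$

The algorithm never computes Ψ.

**Lemma 5.** *The function Ψ is monotone, and deleting one arc lowers it by at most 1. It satisfies $r(F)\le\Psi(F)\le r(F)(1+\ln m)$. For $Z\subseteq F$, the expected number of arcs of Z in the random forest is at most $\Psi(F)-\Psi(F\setminus Z)$.*

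**Proof.** Deleting an arc lowers $\mathbb E\,r(F_t)$ by between 0 and t. Also $t\,r(F)\le\mathbb E\,r(F_t)\le\min(r(F),tm)$. These give the first claims.

Generate the random order by independent uniform times in [0, 1]. An arc e with time t is kept if and only if $(F-e)_t$ does not connect its ends. Call e a *bridge* of $F_t$ if it belongs to $F_t$ and lies on no cycle of $F_t$. Then e is kept with probability $\int_0^1\Pr[e\text{ is a bridge of }F_t]\,dt/t$. The number of bridges in Z is at most $r(F_t)-r(F_t\setminus Z)$. ■

### 5.3. A Predictor

Let $P=M^3$. Let sq be the function on the integers with period P that equals 1 on (0, P/2), equals −1 on (−P/2, 0), and vanishes at 0 and P/2.

A *question* (i, j, γ, f) consists of distinct nodes i and j, an integer γ, and a 0-1 vector f. The vector has dimension $S^{O(1)}$ and at most ν ones, where ν ≥ 1. A *rule* consists of an integer function h on N and a real vector $w^*$. Its *value* on the question is

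$$\mathrm{sq}(\gamma-h(i)+h(j))+w^*\cdot f .$$

A *predictor* answers questions with +1 or −1. It changes only in an *update*, in which it receives a question together with the sign σ opposite to its current answer.

**Lemma 6.** *There is a predictor with the following property. Suppose that, for some rule, σ times the value is at least 1 in all but X updates and is nonnegative in those X. Then the number of updates is $O(X+n\log^3M+\nu\|w^*\|_2^2)$. During the first $S^{O(1)}$ updates, an answer or an update takes one step.*

**Proof.** Let ω be the complex number $e^{2\pi\sqrt{-1}/P}$, and write $\mathrm{sq}(s)=\sum_{t=1}^{P-1}\alpha_t\omega^{ts}$. Summing geometric series gives $|\alpha_t|\le1/\min(t,P-t)$. Hence $\Lambda=\sum_t|\alpha_t|$ satisfies $1\le\Lambda=O(\log M)$. We ignore indices with $\alpha_t=0$.

Given a question, let $v_t\in\mathbb C^N$ be the unit vector such that

$$v_t^*z=\frac1{\sqrt2}\Big(z(i)+\frac{\alpha_t}{|\alpha_t|}\,\omega^{t\gamma}z(j)\Big)\quad\text{for all } z\in\mathbb C^N .$$

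Let $z_t(l)=\omega^{th(l)}$ for $l\in N$, and let $q^*_t=|v_t^*z_t|^2\in[0,2]$. Expanding the square shows that

$$\mathrm{sq}(\gamma-h(i)+h(j))=\sum_t|\alpha_t|(q^*_t-1).$$

The predictor stores Hermitian matrices $Y_t$ and a vector w, all initially zero. Put τ = 1/(16Λ). The predictor computes a number $\hat q_t$ within τ of $q_t=v_t^*\exp(Y_t)v_t$, and sets $\bar q_t=\min(\hat q_t,2)$. Its *score* is $\sum_t|\alpha_t|(\bar q_t-1)+w\cdot f$. It evaluates the score to within 1/4, and answers +1 exactly when the result is nonnegative.

In an update it adds σf/(2ν) to w and adds $\tau\sigma_tv_tv_t^*$ to $Y_t$. Here $\sigma_t=\sigma$ if $\hat q_t\le2$, and $\sigma_t=-1$ otherwise. The matrices are stored exactly, as lists of updates. Their norms are $S^{O(1)}$, so a truncated power series evaluates the exponentials in one step.

Consider $\Phi_t=\operatorname{tr}\exp(Y_t)-z_t^*Y_tz_t$, which is initially n. If ℓ is the largest eigenvalue of $Y_t$, then $\Phi_t\ge e^\ell-n\ell\ge n-n\ln n$. We use the Golden-Thompson inequality $\operatorname{tr}e^{Y+Y'}\le\operatorname{tr}(e^Ye^{Y'})$ for Hermitian matrices (see Bhatia [1997]), together with $e^s-1\le s+s^2$ for |s| ≤ 1. They show that an update increases $\Phi_t$ by at most

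$$\tau\sigma_t(q_t-q^*_t)+\tau^2q_t\;\le\;\tau\sigma_t(\hat q_t-q^*_t)+\tau^2\hat q_t+2\tau^2\;\le\;\tau\sigma(\bar q_t-q^*_t)+4\tau^2 .$$

When $\hat q_t>2$, the last inequality holds because the middle expression decreases in $\hat q_t$ and $q_t^*\le 2$. Summing over Q updates gives

$$\sum\sigma(q^*_t-\bar q_t)\le\frac{n\ln n}{\tau}+4\tau Q .$$

Summing the changes in $\|w-w^*\|_2^2$ gives $\sum\sigma(w^*-w)\cdot f\le\nu\|w^*\|_2^2+Q/4$. Therefore

$$\sum\sigma(\text{value}-\text{score})\le16\Lambda^2n\ln n+\nu\|w^*\|_2^2+Q/2 .$$

In every update, σ times the score is at most 1/4. So the left side is at least 3Q/4 − X, and the lemma follows. ■

## 6. Solving the Perturbed Problem

A *pass* receives a tolerance ε, a potential $p_0$ called the *hint*, and a predictor called the *global predictor*. It also uses an integer k ≥ 1 and a vector $f_e$ for each arc, which are specified in Section 7. It draws the costs $\tilde c$ and tries to compute $\tilde x$.

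In this section costs are $\tilde c$ unless stated otherwise, and we assume that $\tilde x$ is unique. We put θ = Mε and write $\tilde s_e$ for the reduced cost of e with respect to $\tilde\pi$.

### 6.1. Guessing the Flow

The pass maintains a growing set H of directions and a number ρ.

**Invariant 1.** *Every direction in H is residual for $\tilde x$. Every direction whose residual capacity for $\tilde x$ exceeds 2ρ is in H.*

An arc is *open*, *one-sided* or *free* according as none, one or both of its directions are in H. Free arcs are interior, so they form a forest.

A direction is *cheap* if it lies on a cycle in H of cost at most θ. An arc is cheap if one of its directions is. In particular, free arcs are cheap. The *clusters* are the connected components of the cheap arcs, including single nodes. Each cluster is strongly connected by cheap directions, and clusters can only merge as H grows. An arc is *internal* if its ends are in one cluster, and *external* otherwise.

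The pass also owns a *local predictor*, which starts with no updates. An answer +1 means the lower bound, and −1 means the upper bound. The *guess* $\hat x_e$ for an arc e = (i, j) is made as follows.

G1. If e is one-sided, take the bound at which its direction in H is residual.

G2. If e is open and external, ask the global predictor the question $(i,j,0,f_e)$.

G3. If e is open and internal, let φ be a potential with nonnegative reduced costs on H. If $|\tilde c^{\varphi}_e|>n\theta$, use the sign of $\tilde c^{\varphi}_e$ as the answer. Otherwise ask the local predictor the question $(i,j,\tilde c_e/\eta,0)$.

G4. On the free arcs, disregard the bounds and choose values that balance all but one node of each tree.

The *error* of e is $|\hat x_e-\tilde x_e|$. A free arc *offers* both of its directions. Any other arc offers the direction that is residual at its guessed bound. Its error is then the residual capacity for $\tilde x$ of its other direction, and is at most 2ρ.

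An offered direction has *weight* $u_e$ if its arc e is open, and infinite weight otherwise. Let $\Delta_1$ be the imbalance of $\hat x$. Let $\Delta_2$ be the largest number such that the offered directions of at least that weight contain a negative cycle, or 0 if there is no such cycle. Put $\Delta=\max(\Delta_1,\Delta_2)$. All of these objects can be computed in O(1) steps.

**Lemma 7.** *(a) Every error is at most (m + 1)Δ. If Δ > 0, some arc that is not free has error at least Δ/(2m).*

*(b) An internal arc with nonzero error has $|\tilde s_e|\le2n\theta$. If it is open, its guess came from the local predictor.*

**Proof.** (a) The difference $\tilde x-\hat x$ decomposes into paths of total value at most $\Delta_1$ and at most m proper cycles, all using offered directions. The reversal of each cycle is residual for $\tilde x$, so the cycle is negative. It therefore contains an arc of capacity at most $\Delta_2$, which bounds its value.

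Let E be the largest error of an arc that is not free. By G4, $\Delta_1\le2mE$. A negative cycle contains a direction that is not residual for $\tilde x$. The arc of that direction is open and has error equal to its capacity. Hence $\Delta_2\le E$.

(b) A free arc, or a one-sided arc with nonzero error, is interior and has $\tilde s_e=0$. A cheap direction has reduced cost in [0, θ] for both φ and $\tilde\pi$. So the spread of $\varphi-\tilde\pi$ on a cluster is at most nθ. The first case of G3 is therefore always right, and in the second case $|\tilde s_e|\le2n\theta$. ■

### 6.2. The Pass

The *box network* is G with each flow further restricted to lie within MΔ of its guess. By Lemma 7(a), $\tilde x$ is a flow of the box network. An iteration uses this network to find a vector y with

$$\|y-\tilde x\|_\infty\le\Delta/M^2. \tag{2}$$

Two methods for doing so are given in Sections 6.3 and 6.4. Either may fail, but any vector that they return satisfies (2). If both fail, the pass stops unfinished.

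An arc is *labeled* if it is one-sided, is not cheap, and has $u_e\ge M\rho$. Its *label* is the bound given by G1.

```
procedure PASS;
begin
    draw the perturbed costs;  H := ø;  ρ := max {u(e) : e ∈ A};
    repeat
        compute the guess and Δ;
        if Δ = 0 then finish, and return the guess;
        run the fast and the slow method side by side until one returns y;
        ρ := Δ/M²;
        add to H every direction whose residual capacity in G for y exceeds ρ;
        if H now contains the unoffered direction of an arc just guessed by
            the local predictor then update that predictor on one such arc;
        if the global predictor disagrees with the label of a labeled arc
            then update it on one such arc;
    forever;
end;
```

FIGURE 2. A PASS

Condition (2) preserves Invariant 1. By Lemma 7(a), a pass that finishes returns $\tilde x$. The same lemma shows that the next value of Δ is at most 4mρ ≤ Δ/M.

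Call an iteration *quiet* if it and the next three iterations are completed with no update of the global predictor. Put $\lambda=\Delta/M^4$.

**Lemma 8.** *In a quiet iteration, every external arc with error at least λ is cheap at the end of the third following iteration. Consequently, every arc with error at least λ has $|\tilde s_e|\le2n\theta$.*

**Proof.** At the end of the third following iteration, ρ ≤ λ/M. So H then contains the direction that the external arc e did not offer.

Suppose that e is not cheap at that time. Then it is not free, so H does not contain the direction that it offered. Thus e was open, and its guess came from the global predictor. It is now one-sided with the opposite guess, and $u_e\ge\lambda\ge M\rho$. So it has a label with which the unchanged global predictor disagrees. This causes an update, a contradiction.

A cheap arc has $|\tilde s_e|\le\theta$. Internal arcs are covered by Lemma 7(b). ■

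### 6.3. The Fast Method

Put θ' = 2nθ. We form an uncapacitated *auxiliary network* on N. Every offered direction a of weight at least λ becomes an arc of cost $\tilde c(a)+\theta'$. We also join node 1 to every other node, in both directions, by arcs of cost M(C + ε).

For each cluster, round its total excess under $\hat x$ toward zero to a multiple of mλ. Make this the supply of one node of the cluster, and give its other nodes supply zero. Then adjust the supply of node 1 so that the supplies sum to zero. Call a cluster *active* if its rounded excess is nonzero, and let r be the number of active clusters.

The fast method fails if the auxiliary network has a negative cycle. Otherwise it finds an optimum potential p by Fact 3, and calls REFINE$(p,M^2\varepsilon,\Delta/M^3)$ on the box network. If REFINE succeeds, the method returns its output, which satisfies (2) by Lemma 3(b). The supplies are $O(M^4)$ units of mλ, so the method takes $\tilde O(r+1)$ steps.

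**Lemma 9.** *The fast method succeeds in every quiet iteration.*

**Proof.** An offered direction of weight at least λ is either residual for $\tilde x$ or belongs to an arc with error at least λ. By Lemma 8, every auxiliary arc therefore has nonnegative reduced cost for $\tilde\pi$. In particular there is no negative cycle.

We construct a pseudo-flow v in the auxiliary network. Start with $\tilde x-\hat x$ on the arcs of error at least λ. This routes the excesses of $\hat x$, up to an imbalance of 2mλ. Add flow on cheap directions, so that the total excess of each cluster is routed from its chosen node. Allowing for the rounding of the supplies, v has imbalance at most $\rho'=4nm\lambda$. Every auxiliary arc that carries flow has reduced cost at most 2θ' for $\tilde\pi$. So v is 2θ'-optimal.

Apply Lemma 1(a) to the optimum auxiliary flow and v. A direction a that carries more than ρ' in v has $\tilde c^{p}(a)\le2n\theta'\le M^2\varepsilon$. Also, every direction in the auxiliary network has $\tilde c^{p}(a)\ge-\theta'$.

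Now let a be any direction of G with $\tilde c^{p}(a)<-M^2\varepsilon$. We claim that its residual capacity for $\tilde x$ is at most ρ'. If a is offered, then it is not in the auxiliary network, so its arc has capacity below λ. If a is not offered, its residual capacity is the error of its arc. Were this greater than ρ', the reverse direction would carry more than ρ' in v, contrary to the preceding paragraph.

Starting from $\tilde x$, saturate all such directions in the box network. The result is $M^2\varepsilon$-optimal with respect to p and has imbalance at most $2m\rho'\le\Delta/M^3$. By Lemma 4, REFINE succeeds. ■

### 6.4. The Slow Method

Call the hint *good* for ε if N can be divided into at most 2k + 3 *parts*, on each of which $\pi^*-p_0$ has spread at most $4n^3\varepsilon$. The algorithm does not know the parts. Put $\psi=\tilde\pi-p_0$. The flow $\tilde x$ is ε-optimal for the original costs with respect to $\tilde\pi$. So, by Lemma 2, the spread of ψ on each part of a good hint is at most $M^2\varepsilon$.

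The slow method runs for g rounds, where g is a sufficiently large constant multiple of k log M. Put $\rho_t=\Delta M^{t-g-2}$. After t rounds, some arcs are *frozen*, and each of these has a value $y_e$ within $\rho_t$ of $\tilde x_e$. The other arcs form node-disjoint connected *groups*. Each group F has a number $R_F$ with $|\tilde s_e|\le R_F$ for all $e\in F$. Initially A is the only group, and $R_A=n(C+\varepsilon)$.

Round t + 1 treats all groups side by side. A group is regarded as a subnetwork of the box network, with supplies adjusted for the frozen values. The restriction of $\tilde x$ to the group has imbalance at most $2m\rho_t$.

Compute a potential φ that gives zero reduced cost to a spanning tree of F. The spread of $\varphi-\tilde\pi$ on the group is at most $nR_F$.

If $R_F\le M^3\varepsilon$, call REFINE$(\varphi,M^4\varepsilon,2m\rho_t)$ and freeze all of F. The call succeeds by Lemma 4. Its output has imbalance at most $6m\rho_t$ for the supplies determined by $\tilde x$. By Lemma 3(b), the new values are within $\rho_{t+1}$ of $\tilde x$.

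If $R_F>M^3\varepsilon$, do the following.

1. Link two nodes of the group if their values of $\varphi-p_0$ differ by at most $2nR_F$. Call the resulting components *classes*.
2. Contract the classes and draw the random forest of F, which is a tree. Obtain p from $p_0$ by adding a constant on each class, so that the tree arcs have zero reduced cost.
3. Call REFINE$(p,R,2m\rho_t)$ for all powers R of 2 between $M^2\varepsilon$ and $MR_F$. Take the least R for which it succeeds, and let y be the output.
4. Compute the set F(y) of Lemma 1(b), with ξ = 0, optimality parameter $R/M^6$ and imbalance bound $6m\rho_t$. Freeze the arcs of $F\setminus F(y)$ at their values in y. The components of F(y) become groups, each with the number $R/M^3$.

By Lemma 1(b), the frozen values and the new groups have the required properties. The method returns the frozen values if no group remains after g rounds, and fails otherwise. Since $\rho_g=\Delta/M^2$, its output satisfies (2).

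**Lemma 10.** *The slow method takes $\tilde O(k^2)$ steps. If the hint is good, it fails with probability at most 1/M.*

**Proof.** Every call of REFINE has B = O(g log M), which gives the time bound.

Follow the groups that contain one fixed arc, and consider a round with $R_F>M^3\varepsilon$. Let μ be the largest of the spreads of ψ on the classes and the values $|\tilde s_e|$ on the tree arcs. By the definition of the classes, $\mu\le3n^2R_F$. The spread of $\tilde\pi-p$ on the group is at most 2nμ. Hence some call in step 3 succeeds, and $R\le\max(4n\mu,M^2\varepsilon)$.

If $R\le M^6\varepsilon$, the next round is the last. Otherwise call the round *regular*. In a regular round $\mu\ge M^5\varepsilon$, and the new number $R/M^3$ is at most $\mu/M^2$. Thus μ falls by a factor of at least M from one regular round to the next.

First consider regular rounds in which μ is the spread of ψ on a class. Sort the values of ψ on N. Some gap between consecutive values lies in [μ/n, μ], and different rounds give different gaps. At most 2k + 2 gaps exceed $M^2\varepsilon$. So there are at most 2k + 2 such rounds.

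For the other rounds, evaluate Ψ in the graph obtained by contracting the parts. Initially $\Psi(F)\le(2k+2)(1+\ln m)$. Nodes of the group that lie in one part also lie in one class. So the tree of step 2 is contained in the random forest, for the same order, of this contracted graph. If Ψ(F) = 0, the tree is empty and the round is of the first kind.

If Ψ(F) > 0, list F by decreasing $|\tilde s_e|$. Let Z be the shortest initial segment whose deletion lowers Ψ by at least 1/2. By Lemma 5, with probability at least 1/2 the tree contains no arc of Z other than the last. In that event, if the round is regular and μ is attained by a tree arc, every arc of Z has $|\tilde s_e|\ge\mu$. All of Z is then frozen.

Thus every round, with conditional probability at least 1/2, is not regular, is of the first kind, or lowers Ψ(F) by 1/2. This can happen only O(k log m) times. A Chernoff bound and a union bound over the arcs complete the proof. ■

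### 6.5. Complexity of a Pass

An *accident* is a nonunique perturbed optimum, a failure of the slow method when the hint is good, or a failure of the algorithm of Fact 2.

**Lemma 11.** *Suppose that the hint is good and no accident occurs. Any initial portion of a pass with at most Q updates of the global predictor takes $\tilde O(n+(Q+1)k^2)$ steps.*

**Proof.** We first bound the updates of the local predictor. Use the rule $h=\tilde\pi/\eta$, $w^*=0$, whose value on an arc is $\mathrm{sq}(\tilde s_e/\eta)$. An arc used in an update has nonzero error. By Lemma 7(b), $|\tilde s_e/\eta|\le2nM^2<P/2$.

If the arc is not interior, it is at the bound opposite to its guess. By Lemma 3(a), σ times the value is then 1. If it is interior, the value is 0. There are n − 1 interior arcs, and each is used at most once because it ceases to be open. By Lemma 6, there are $\tilde O(n)$ local updates.

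At most 4Q + 4 iterations either are not quiet or are among the last four of the portion. By Lemma 10, each of these takes $\tilde O(k^2)$ steps.

Consider any other iteration. By Lemma 7(a), some arc that is not free has error at least Δ/(2m), and its unoffered direction enters H. There are three cases.

- If the arc is one-sided, it becomes free.
- If it is open and internal, the local predictor is updated.
- If it is open and external, two clusters merge by the end of the third following iteration, by Lemma 8.

There are fewer than n free arcs and fewer than n merges. So there are $\tilde O(n)$ such iterations.

By Lemma 9, each of them takes $\tilde O(r+1)$ steps. An active cluster has absolute excess at least mλ, so it is incident to an external arc with error at least λ. By Lemma 8, it takes part in a merge by the end of the third following iteration. The values of r therefore sum to at most 8n. ■

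The labels produced by a pass remain meaningful after the pass has ended.

**Lemma 12.** *Suppose that e is labeled at some time during a pass with tolerance ε. Let x be any flow that is θ/(2n)-optimal for the original costs. Then $x_e$ is at distance less than $u_e/2$ from the label of e.*

**Proof.** The flow x is (θ/n)-optimal for $\tilde c$. So $x-\tilde x$ is a sum of at most m residual cycles of $\tilde x$, each of cost at most θ. If the conclusion fails, then $|x_e-\tilde x_e|\ge u_e/2-2\rho>2m\rho$. Some cycle through e then has value greater than 2ρ. By Invariant 1 it lies in H, so e is cheap. This is a contradiction. ■

## 7. The Parallel Algorithm

We return to the original costs. Put $k=\lceil n^{1/6}\rceil$, $K=\lceil n^{1/2}\rceil$ and $Q=\lceil n/k^2\rceil$. Let $T=\tilde O(n)$ be an integer that exceeds the bound of Lemma 11.

The *potential of a spanning tree* is a potential that gives its arcs zero reduced cost. Let p be such a potential, and delete the tree arcs of slack greater than δ. The spread of $\pi^*-p$ on each remaining subtree is at most nδ.

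### 7.1. Learning the Labels

The vectors $f_e$ are defined by a *reference tree* with potential p. Number the nodes in a depth-first order of this tree. Number the arcs in increasing order of $c^p_e$. A *dyadic interval* is a set of the form $\{a2^l+1,\dots,(a+1)2^l\}$.

The vector $f_e$ has one coordinate for each triple consisting of two dyadic intervals of nodes and one dyadic interval of arcs. For e = (i, j), the coordinate is 1 if the three intervals contain i, j and e respectively, and is 0 otherwise. Thus $\nu=O(\log^3S)$.

**Lemma 13.** *Suppose that at most 2K + 2 arcs of the reference tree have slack greater than δ. Suppose that a global predictor starts with no updates, and is updated only in accident-free passes whose tolerances satisfy $\delta\le4n^2\varepsilon$. Then it is updated at most $L=\tilde O(n+K^2)$ times in all.*

**Proof.** In each of these passes, 4nδ ≤ θ/(2n). So Lemma 12 applies to every 4nδ-optimal flow. Applied to $x^*$, it shows that no arc receives two different labels.

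Delete the tree arcs of slack greater than δ. The depth-first order splits into at most 4K + 5 intervals, each contained in one subtree. For such an interval I, let $d_I$ be the value of $\pi^*-p$ at its first node. For an arc e from I to I', put

$$s_e=c^p_e-d_I+d_{I'} .$$

This number is within 2nδ of $c^{\pi^*}_e$. Let χ(e) be the sign of $s_e$ if $|s_e|>2n\delta$, and let χ(e) = 0 otherwise.

For fixed I and I', the function χ is constant on each of three intervals of the arc order. Every interval is a disjoint union of O(log S) dyadic intervals. Hence there is a vector $w^*$ with $w^*\cdot f_e=2\chi(e)$ for all e and $\|w^*\|_2^2=O(K^2\log^3S)$.

If χ(e) ≠ 0, then $x^*_e$ is at the bound indicated by χ(e). Any label of e therefore agrees with χ(e).

Now consider all arcs with χ(e) = 0 that ever receive a label. Their slacks are at most 4nδ. For each, take the direction that is residual at its label. We claim that these directions contain no cycle.

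Otherwise, start from $x^*$ and send flow around the cycle until some arc reaches the bound opposite to its label. The resulting flow is 4nδ-optimal with respect to $\pi^*$, contrary to Lemma 12.

Choose h: N → {1, …, n} increasing along all these directions. For the rule $(h,w^*)$, σ times the value is at least 1 in every update. The result follows from Lemma 6. ■

### 7.2. The Algorithm

The algorithm keeps a *pool* of arcs from which it draws trees. The passes always operate on the whole network. Put $J=\lceil8(K/k+L/Q)\rceil+16$, which is $\tilde O(n^{1/3})$.

```
algorithm PARALLEL FLOW;
begin
    pool := A;
    repeat {phase}
        draw the random forest of the pool as the reference tree;
        start a new global predictor;
        for J stages do
        begin
            draw the random forest of the pool, and take its potential as the hint;
            for all tolerances side by side, run PASS for at most T steps,
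                each with its own copy of the global predictor;
            if the pass for the tolerance 1/M finished then return its flow;
            ε := the largest tolerance whose pass did not finish;
            retain the global predictor of that pass;
            if 2ε is a tolerance then
            begin
                p := an optimum potential for the perturbed costs of the pass for 2ε;
                remove from the pool each arc whose original cost, reduced by p,
                    exceeds 2n²ε in absolute value;
            end;
        end;
    forever;
end;
```

FIGURE 3. THE PARALLEL MINIMUM COST FLOW ALGORITHM

### 7.3. Accuracy and Complexity of the Algorithm

In the next two lemmas we assume that no accident occurs. The function Ψ is now evaluated in G.

**Lemma 14.** *The pool always contains the arcs of slack zero, so it connects N. After a stage that selects ε, every arc in the pool has slack at most $4n^2\varepsilon$.*

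**Proof.** If 2ε is a tolerance, its pass finished. Its flow is 2ε-optimal for the original costs with respect to p. By Lemma 2, $c^p_e$ and $c^{\pi^*}_e$ differ by at most $2n^2\varepsilon$. Both claims follow. If 2ε is not a tolerance, then ε > C, and every slack is at most nC. ■

For κ = k or κ = K, list the current pool by decreasing slack. Let Z(κ) be the shortest initial segment whose deletion lowers Ψ by at least κ. It exists because Ψ(pool) ≥ n − 1 ≥ κ. Let δ(κ) be the slack of its last arc.

By Lemma 5, the expected number of tree arcs in Z(κ) is at most κ + 1. So with probability at least 1/2, at most 2κ + 2 tree arcs have slack greater than δ(κ). Call a stage *lucky* if its tree has this property for κ = k. Call a phase lucky if its reference tree has the property for κ = K.

**Lemma 15.** *If a lucky phase neither ends the algorithm nor lowers Ψ(pool) by at least K, then at most K/k + L/Q of its stages are lucky.*

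**Proof.** Some arc of Z(K) stays in the pool throughout the phase. By Lemma 14, every selected tolerance satisfies $\delta(K)\le4n^2\varepsilon$. By Lemma 13, the retained passes contain at most L updates of the global predictor in all.

Consider a lucky stage that selects ε. If $\delta(k)>4n^2\varepsilon$, all of Z(k) leaves the pool, and Ψ(pool) falls by at least k. This happens fewer than K/k times.

Otherwise the hint is good for ε. The retained pass did not finish in T steps, so by Lemma 11 it contains more than Q updates. This happens at most L/Q times. ■

**Theorem 1.** *Consider a minimum cost flow problem with n nodes, any number of arcs, integer costs and supplies, finite integer capacities, and input length S. It can be solved exactly, or shown to be infeasible, by a Las Vegas algorithm in $n^{11/6}(\log S)^{O(1)}$ expected parallel time with $S^{O(1)}$ processors.*

**Proof.** Suppose that no accident occurs. The returned flow is (1/M)-optimal, so every residual cycle has integer cost greater than −1. The flow is therefore optimum. Its interior arcs form a tree, and we round it as in Section 3.

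Whatever the previous history, a phase is lucky with probability at least 1/2, and so is each stage. By a Chernoff bound, with probability at least 1/4 a phase is lucky and either ends the algorithm or has more than J/8 lucky stages. By Lemma 15, such a phase ends the algorithm or lowers Ψ(pool) by at least K.

Initially Ψ(pool) ≤ n(1 + ln m). So there is a bound of $O((n/K)\log m)$ phases within which, with probability at least 3/4, the algorithm ends or an accident occurs. These phases take

$$O\!\left(\frac nK\log m\right)\cdot J\cdot O(T)=\tilde O\!\left(n^{1/2}\cdot n^{1/3}\cdot n\right)=\tilde O\!\left(n^{11/6}\right)$$

steps.

There are O(S) tolerances, so the run has $\tilde O(S^2)$ passes and $\tilde O(S^3)$ calls of the slow method. By Lemmas 3 and 10 and the choice of M, the probability of an accident is o(1).

All numbers have $S^{O(1)}$ bits. In particular, every guess consists of multiples of 1/M, so precision does not accumulate from one iteration to the next.

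Finally, we check the feasibility and optimality of the rounded flow in one step. We restart if the check fails or the bound on the number of phases is exceeded. The expected number of runs is constant. ■

An arc with a piecewise linear convex cost is equivalent to a bundle of parallel arcs, one for each piece. Theorem 1 therefore also applies to such costs on bounded intervals, when the breakpoints and slopes are explicitly listed integers.

## 8. Future Directions

**Orlin's Conjecture**

The exponent 1 remains out of reach of this argument. Our bound balances two terms. There are $\tilde O(n/k)$ stages that shrink the pool, and each spends $\tilde O(n)$ steps rebuilding its clusters. There are also $\tilde O(n^{3/2})$ updates of the global predictor, and each may cost $\tilde O(k^2)$ steps. A slow method that took $\tilde O(k)$ steps would give the exponent 7/4. Reaching 1 appears to require a way of keeping the clusters from one stage to the next.

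**Strong Polynomiality**

We truncate the costs, and we try every power of 2 as the tolerance. It would be interesting to find a suitable tolerance with additions and comparisons alone, using a number of processors that depends only on n and m.

**The Number of Processors**

We have made no attempt to economize on processors. The algorithm of Fact 2 and the predictor both require a large polynomial number. We do not know whether subquadratic time is possible with total work close to that of Orlin's sequential algorithm.

## REFERENCES

Bhatia, R. 1997. *Matrix Analysis*. Springer, New York.

van den Brand, J., H. Gholizadeh, Y. Jiang, and T. de Vos. 2025. Parallel minimum cost flow in near-linear work and square root depth for dense instances. arXiv:2503.13274.

Clarkson, K. L. 1995. Las Vegas algorithms for linear and integer programming when the dimension is small. *J. ACM* 42, 488-499.

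Edmonds, J., and R. M. Karp. 1972. Theoretical improvements in algorithmic efficiency for network flow problems. *J. ACM* 19, 248-264.

Galil, Z., and E. Tardos. 1988. An $O(n^2(m+n\log n)\log n)$ min-cost flow algorithm. *J. ACM* 35, 374-386.

Goldberg, A. V., and R. E. Tarjan. 1990. Finding minimum-cost circulations by successive approximation. *Math. Oper. Res.* 15, 430-466.

Goldschlager, L. M., R. A. Shaw, and J. Staples. 1982. The maximum flow problem is log space complete for P. *Theoret. Comput. Sci.* 21, 105-111.

Hazan, E., S. Kale, and S. Shalev-Shwartz. 2012. Near-optimal algorithms for online matrix prediction. *Proc. 25th Conf. on Learning Theory*.

Karczmarz, A., and P. Pilarski. 2026. Strongly polynomial parallel maximum flow revisited. arXiv:2608.12171.

Karger, D. R., P. N. Klein, and R. E. Tarjan. 1995. A randomized linear-time algorithm to find minimum spanning trees. *J. ACM* 42, 321-328.

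Karp, R. M., and V. Ramachandran. 1990. Parallel algorithms for shared-memory machines. *Handbook of Theoretical Computer Science*, Vol. A, 869-941.

Karp, R. M., E. Upfal, and A. Wigderson. 1986. Constructing a perfect matching is in Random NC. *Combinatorica* 6, 35-48.

Lee, Y. T., and A. Sidford. 2014. Path finding methods for linear programming. *Proc. 55th IEEE Symp. on Found. of Comp. Sci.* See also arXiv:1910.08033.

Mulmuley, K. 1999. Lower bounds in a parallel model without bit operations. *SIAM J. Comput.* 28, 1460-1509.

Mulmuley, K., U. V. Vazirani, and V. V. Vazirani. 1987. Matching is as easy as matrix inversion. *Combinatorica* 7, 105-113.

Novikoff, A. B. J. 1962. On convergence proofs on perceptrons. *Proc. Symp. on the Mathematical Theory of Automata* 12, 615-622.

Orlin, J. B. 1989. A faster strongly polynomial minimum cost flow algorithm. Sloan Working Paper 3060-89-MS, M.I.T. Also in *Oper. Res.* 41 (1993), 338-350.

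Orlin, J. B., and C. Stein. 1993. Parallel algorithms for the assignment and minimum-cost flow problems. *Oper. Res. Letters* 14, 181-186.

Tardos, E. 1985. A strongly polynomial minimum cost circulation algorithm. *Combinatorica* 5, 247-255.

Tsuda, K., G. Rätsch, and M. K. Warmuth. 2005. Matrix exponentiated gradient updates for on-line learning and Bregman projection. *J. Machine Learning Res.* 6, 995-1018.
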